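# Curve clustering: the cost of beating factor 2 for the Fréchet center

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ polygonal curves with at most $m$ vertices each, any input curve is a 2-approximate center under the Fréchet distance. Struijs showed that a better factor is NP-hard to achieve for the discrete Fréchet distance. We show that a better factor essentially requires exhaustive search. For every fixed $n\ge 3$, an $O(m^{n-\varepsilon})$-time algorithm with any factor below 2 would refute the $n$-Orthogonal Vectors hypothesis. It would also decide satisfiability of nondeterministic branching programs of size $q$ on $\nu$ variables in time $2^{(1-\varepsilon/n)\nu}q^{O(1)}$. This holds for the discrete and the continuous distance, for curves in 1D with vertices in $\{0,\dots,6\}$. The factor, the exponent and the dimension are all best possible. The reduction also makes the approximation problem W[SAT]-hard in $n$, and it replaces an incorrect step in the earlier treatment of the continuous distance. We extend it to average curves and to $k$-center clustering, where the optimal exponent is $n-k+1$.

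## 1 Introduction

A cluster of trajectories or time series is commonly summarised by one curve that is close to all its members. If closeness is measured by the Fréchet distance and the worst member counts, the best summary is the center of a minimum enclosing ball (MEB).

There are two standard ways to find a center. We can return an input curve, which loses at most a factor 2. Or we can search all combinations of positions on the $n$ curves, which takes about $m^n$ steps. NP-hardness says little about the range between these options. It leaves open, for instance, a quadratic-time 1.9-approximation for ten time series. In this paper we give evidence that no such trade-off exists.

### 1.1 Problem definition

**Distance measures.** Let $G=\{g_1,\dots,g_n\}$ be polygonal curves in $\mathbb R^d$, parametrised over $[0,1]$, with at most $m$ vertices each. Consecutive vertices may coincide.

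A *traversal* of $G$ is given by increasing homeomorphisms $f_1,\dots,f_n$ of $[0,1]$. We write $x_i(\tau)=g_i(f_i(\tau))$. An *alignment* is a sequence of $n$-tuples of vertices that leads from the first vertices to the last vertices, where in each step every curve stays or advances by one vertex. The *width* of a traversal or alignment is the largest distance between two simultaneous positions.

The continuous and discrete Fréchet distances $\mathrm d_F(G)$ and $\mathrm d_{dF}(G)$ are the infimum widths of a traversal and of an alignment. For $n=2$ these are the usual distances. Allowing the $f_i$ to pause does not change the infimum.

**Centers.** The *MEB problem* asks for the radius
$$r_F(G)=\inf_c\max_i \mathrm d_F(c,g_i),$$
or for a center $c$ that achieves it. The center may have any number of vertices. The radius $r_{dF}(G)$ is defined in the same way. The *$k$-center problem* allows $k$ centers and charges each curve to its nearest one. The *average curve problem* replaces the maximum by a sum. An $\alpha$-approximation of a value $r$ is a number in $[r,\alpha r]$.

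For curves in 1D we have
$$\mathrm d_F(G)\le 2r_F(G)\le 2r_{dF}(G)\le \mathrm d_{dF}(G).\tag{1}$$
For the first inequality, reparametrise every $g_i$ against one fixed parametrisation of a center. For the second, interpolate alignments linearly. For the third, take as center the midpoints of the ranges of the aligned tuples.

We call $G$ *narrow* if $\mathrm d_{dF}(G)\le1$ and *wide* if $\mathrm d_F(G)\ge2$. All four quantities in (1) are at most 1 for a narrow set and at least 2 for a wide set.

**The problem we reduce from.**

**Problem 1** (List reachability). We are given a directed graph $H$ with $q$ nodes, two of which are $s$ and $t$. We are also given $n$ lists, each consisting of $N$ sets of nodes that contain $s$ and $t$. Can we choose one set from each list so that their intersection contains a path from $s$ to $t$?

Exhaustive search takes $N^nq^{O(1)}$ time for fixed $n$. Two familiar problems are special cases.

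In *$n$-Orthogonal Vectors* ($n$-OV) we must choose one vector from each of $n$ lists of $N$ vectors in $\{0,1\}^D$, so that no coordinate equals 1 in all chosen vectors. Place $D$ layers of nodes $(j,1),\dots,(j,n)$ between $s$ and $t$, with all edges between consecutive layers. A vector $v$ in list $i$ becomes the set of all nodes except the $(j,i)$ with $v_j=1$. The *$n$-OV hypothesis* states that no $\varepsilon>0$ admits an $N^{n-\varepsilon}D^{O(1)}$-time algorithm.

A *nondeterministic branching program* is a directed graph with unlabelled nodes $s,t$ in which some other nodes are labelled by literals on $\nu$ variables. It is satisfiable if some assignment leaves a path from $s$ to $t$ with no false literal. Split the variables into $n$ groups. Let list $i$ contain, for each assignment to group $i$, the set of nodes that this assignment does not falsify. This gives $N=2^{\lceil\nu/n\rceil}$. Boolean formulas are included, with series composition for AND and parallel composition for OR.

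### 1.2 Related work

Alt and Godau [3] compute the Fréchet distance of two curves in $O(m^2\log m)$ time. Bringmann [5] gave the first conditional quadratic lower bound. Buchin, Ophelders and Speckmann [9] reduced 2-OV to approximating the distance of two curves in 1D within any factor below 3.

Dumitrescu and Rote [11] introduced the Fréchet distance of a set of curves and bounded it by pairwise distances. In particular, $\max_i\mathrm d_F(g_1,g_i)$ determines it, and also the radius, within a factor 2. Har-Peled and Raichel [12] compute centers for the weak Fréchet distance by searching the product of the curves.

Buchin et al. [7] proved that the MEB problem is NP-hard. Struijs [15] proved NP-hardness of every factor $2-\varepsilon$ for the discrete distance in 1D, and claimed the same for the continuous distance. His instances have continuous radius at most $3/2$ where the argument needs 2, as we show in Section 2.5. Buchin, Driemel and Struijs [8] used the same gadgets to show that the exact average curve problem is W[1]-hard in $n$, with an $m^{\Omega(n)}$ bound under the Exponential Time Hypothesis (ETH).

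The closest earlier bound with a sharp exponent is due to Buchin, Buchin, Konzack, Mulzer and Schulz [6]. Under the Strong ETH, they exclude $O(m^{n-\varepsilon})$ time for computing the discrete Fréchet distance of $n$ curves in the plane.

A refutation of the ETH was announced in 2026; see [14]. We use neither the ETH nor the Strong ETH. We state our results as reductions from problems for which, to our knowledge, no polynomial improvement over exhaustive search is known. Such reductions were given for the longest common subsequence problem by Abboud, Backurs and Vassilevska Williams [1], starting from $n$-OV, and by Abboud, Hansen, Vassilevska Williams and Williams [2], starting from branching programs.

### 1.3 Results

Our main result is a reduction from list reachability with $n\ge3$ lists to exactly $n$ curves in 1D with $N(nq)^{O(1)}$ vertices each. The curves are narrow for a YES-instance and wide for a NO-instance (Theorem 9).

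Consequently, an $O(m^{n-\varepsilon})$-time approximation of any quantity in (1) within a factor below 2 improves polynomially on exhaustive search for both $n$-OV and branching program satisfiability. The same is true for finding an approximate center (Theorem 10). When $n$ is part of the input, these approximation problems are NP-hard and W[SAT]-hard in $n$ (Theorem 11). This contains the inapproximability theorems of [15], including the continuous case.

In Section 3 we obtain the exponent $n$ for average curves and every factor below $1+1/n$. In Section 4 we show that $O(m^n)$ time suffices for the MEB problem for every fixed factor above 1, and that the corresponding exponent for $k$-center is $n-k+1$.

### 1.4 Techniques

A sharp exponent leaves no room for auxiliary curves, or for buffers as long as the input between all gadgets. The reduction in [15] uses both. We work instead with *patterns*, which are words in which some letters are optional. Intersections of such expressions were studied by Martens, Neven and Schwentick [13].

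We first turn patterns into curves. A letter is encoded by the number of oscillations between two high peaks. These oscillations are so large that a continuous traversal of width below 2 cannot miscount them. Four levels of short buffers let a curve pass an optional letter while the others wait. Next, we let three patterns verify a path in a graph. Finally, we select one entry from each list. The relative shifts of the patterns account for $N^{n-1}$ choices, and a parity constraint forces a test at one of $N$ moments.

The division into letter gadgets and buffer gadgets comes from [7, 15]. Choosing a shift with oscillations of graded size, and then moving in step until one test takes place, adapts ideas from the two-curve reduction in [9].

## 2 Hardness of the MEB problem

A *token* is a letter $a$, called *mandatory*, or a marked letter $a^?$, called *optional*. A *pattern* is a sequence of tokens. A word *matches* a pattern if its letters can be mapped, injectively and in order, to tokens with the same letters so that every mandatory token is used. A *common word* of several patterns matches all of them. For an alphabet $\Gamma=\{a_1,\dots,a_\gamma\}$ we write
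$$F(\Gamma,T)=(a_1^?\cdots a_\gamma^?)^T.$$
Every word over $\Gamma$ of length at most $T$ matches this pattern.

We also need to measure how long one pattern waits for the others.

**Definition 1.** A *table* for sequences $S_1,\dots,S_n$ is a matrix whose $i$-th row is $S_i$ with blanks inserted. It is a *$(K,L)$-table* if it has at most $L$ columns and each row has at most $K$ blanks between any two consecutive non-blank entries. Leading and trailing blanks are not limited by $K$. A table for patterns is *valid* if every column either

(a) has no blank, and all its tokens have the same letter; or

(b) consists of blanks and optional tokens.

### 2.1 From patterns to curves

Let $K,L\ge1$, and let $P_1,\dots,P_n$ be non-empty patterns of length at most $L$ over $\{1,\dots,\sigma\}$.

A *tooth of height $h$* is the curve with the 13 vertices $\min(h,j)$ for $j=0,1,\dots,5,6,5,\dots,1,0$. A *gadget* is a concatenation of $2\sigma+1$ teeth, which we specify by their heights. We use the letter gadgets
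$$a\ \to\ 6\;4^{a-1}\;6\;4^{2\sigma-a},\qquad a^?\ \to\ 5\;4^{a-1}\;5\;4^{2\sigma-a},$$
and the buffer gadgets $b_h\to h^{2\sigma+1}$ for $h=1,2,3,4$. Exponents denote repetition. A tooth is *high* if its height is 5 or 6. Every letter gadget has two high teeth and ends with at least $\sigma$ teeth of height 4.

Set $S_i^5=P_i$ and $L_5=L$. For $h=4,3,2,1$, write $S_i^{h+1}=u_1\cdots u_p$ and define
$$S_i^h=b_h^{L_{h+1}}\,u_1\,b_h^K\,u_2\,b_h^K\cdots b_h^K\,u_p\,b_h^{L_{h+1}},\qquad L_h=(K+3)L_{h+1}.$$
By induction $|S_i^h|\le L_h$. Let $g_i$ be the concatenation of the gadgets of $S_i^1$, and let $G=\{g_1,\dots,g_n\}$. Each curve has $O(\sigma K^4L)$ vertices, all in $\{0,\dots,6\}$.

**Lemma 1.** *If $P_1,\dots,P_n$ have a valid $(K,L)$-table, then $G$ is narrow.*

*Proof.* Regard a blank as $2\sigma+1$ teeth of height 0. Call a column *balanced* if, for every $j$, the $j$-th teeth of its entries differ in height by at most 1. Call a table *$h$-good* if each column is balanced and has no blank, or has only teeth of heights $h-1$ and $h$ in its non-blank entries. A valid table is 5-good.

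We show that an $(h+1)$-good $(K,L_{h+1})$-table for the $S_i^{h+1}$ gives an $h$-good $(K,L_h)$-table for the $S_i^h$. Replace every blank by $b_h$. All columns are now balanced and free of blanks. Insert $K$ blank columns between any two consecutive columns, and $L_{h+1}$ blank columns at each end. There are now at most $L_h$ columns. Complete each row as follows.

- If it had $j\le K$ blanks between consecutive entries $u$ and $u'$, put $K-j$ copies of $b_h$ in the new columns directly after $u$.
- If it had $j$ leading blanks, put $b_h$ in the last $L_{h+1}-j$ of the new columns at the front. Treat trailing blanks symmetrically.

Row $i$ now spells $S_i^h$. The new columns contain only $b_h$ and blanks, so the table is $h$-good. Every old column is filled in every row, and the entries added at the two ends adjoin the old columns without a gap. Hence at most $K$ blanks separate consecutive entries.

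After four steps we have a 1-good table for the $S_i^1$, and all its columns are balanced. Process the columns from left to right, and move through the gadgets of a column simultaneously, vertex by vertex. A curve with a blank rests at a gadget boundary, which has coordinate 0. Since $|\min(h,j)-\min(h',j)|\le|h-h'|$, this alignment has width at most 1. $\square$

For the converse we use the fact that the part of a tooth above any given level is connected.

**Lemma 2.** *Consider a traversal of $G$ of width less than 2 and a mandatory token of $P_i$ with letter $a$. Let $\tau$ be a time at which $x_i(\tau)=6$ on the first high tooth of this token. Then for every $j$ we have $x_j(\tau)>4$, and $x_j(\tau)$ lies on the first high tooth of a token of $P_j$ with letter $a$.*

*Proof.* Let $\tau'>\tau$ be a time at which $x_i=6$ on the second high tooth of the token. At both times $x_j>4$, so $x_j$ lies on high teeth $T$ and $T'$. At some time in between, $x_i=0$ and thus $x_j<2$. Therefore $T\ne T'$.

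The curve $g_i$ has $a-1$ teeth between its two high teeth, all of height 4. So there are times
$$\tau<\xi_0<\zeta_1<\xi_1<\dots<\zeta_{a-1}<\xi_{a-1}<\tau'$$
with $x_i(\xi_l)=0$ and $x_i(\zeta_l)\ge4$. Then $x_j<2$ at each $\xi_l$, while $x_j>2$ at $\tau,\zeta_1,\dots,\zeta_{a-1},\tau'$. At these $a+1$ times $x_j$ lies on distinct teeth. Hence at least $a-1$ teeth lie strictly between $T$ and $T'$. The same argument with the curves exchanged shows that at most $a-1$ teeth of height at least 4 lie strictly between $T$ and $T'$.

If $T$ and $T'$ belonged to different gadgets, the last $\sigma$ teeth of the gadget of $T$ would lie between them. This is impossible because $\sigma>a-1$. So they are the first and second high teeth of one letter gadget. All teeth between them have height 4, so there are exactly $a-1$ of them, and the letter is $a$. $\square$

**Lemma 3.** *Under the assumptions of Lemma 2, call the tuple of tokens occupied at time $\tau$ an event. Two events of the same traversal are equal, or one strictly precedes the other in every pattern.*

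*Proof.* Let the events have times $\tau_1\le\tau_2$. By monotonicity the first weakly precedes the second in every pattern. Suppose they share their token in $P_j$. At both times $x_j$ is above 4 on the first high tooth of that token, so $x_j>4$ throughout $[\tau_1,\tau_2]$. Every curve therefore stays above 2 during this interval and cannot leave its tooth. The events are equal. $\square$

**Lemma 4.** *If $P_1,\dots,P_n$ have no common word, then $G$ is wide.*

*Proof.* Suppose that a traversal has width less than 2. Take an event for every mandatory token of every pattern, remove duplicates, and sort the events using Lemma 3. By Lemma 2 each event has a single letter. The word of these letters maps injectively and in order into each pattern and uses all its mandatory tokens. It is a common word. $\square$

### 2.2 From paths to patterns

Let $H$ have node set $Q$ with $|Q|=q$, and add a loop at $t$. Let $n\ge3$, and let $A_1,\dots,A_n\subseteq Q$ contain $s$ and $t$. We construct patterns $V_1,\dots,V_n$, where $V_i$ depends only on $H$, $i$ and $A_i$.

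The alphabet is $Q\cup\{e_1,e_2,\langle,\rangle\}$. For $i\in\{1,2\}$, let $F_i=F(Q\cup\{e_i\},3q^3)$, let $E_i$ be the set of edges with both ends in $A_i$, and put
$$X_i=\Big(\prod_{(v,v')\in E_i} e_i\ \langle^?\,v\,\rangle^?\ F_{3-i}\ \langle^?\,v'\,\rangle^?\Big)^{q}.$$
The product denotes concatenation in a fixed order, and we call its factors *edge pieces*. Define
$$V_1=X_1,\qquad V_2=F_1\,\langle s\rangle\,X_2\,\langle t\rangle\,F_1,$$
$$V_i=\big(F_1\,\langle F(A_i,1)\rangle\,F_2\,\langle F(A_i,1)\rangle\big)^q\,F_1\qquad(i\ge3).$$
These patterns have length $O(q^7)$.

**Lemma 5.** *If $A_1\cap\dots\cap A_n$ contains a path from $s$ to $t$, then $V_1,\dots,V_n$ have a common word.*

*Proof.* Use the loop to extend the path to a walk $v_1,\dots,v_{2q}$. In the $r$-th repetition of $X_1$, select the piece of the edge $(v_{2r-1},v_{2r})$, for $1\le r\le q$. In the $r$-th repetition of $X_2$, select the piece of $(v_{2r},v_{2r+1})$, for $1\le r<q$. The *span* of a selected piece runs from its first to its last bracket.

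Removing the spans cuts $X_1$ into $q+1$ parts. Let $y_0,y_2,\dots,y_{2q}$ be the words formed by the mandatory tokens of these parts. In the same way, the $q$ parts of $X_2$ give $y_1,y_3,\dots,y_{2q-1}$. Each $y_r$ has length at most $3q^3$. It matches $F_1$ if $r$ is even and $F_2$ if $r$ is odd. Consider
$$y=y_0\,\langle v_1\rangle\,y_1\,\langle v_2\rangle\cdots\langle v_{2q}\rangle\,y_{2q}.$$
The factor $\langle v_r\rangle y_r\langle v_{r+1}\rangle$ matches a span of $X_1$ for odd $r$ and a span of $X_2$ for even $r$. The words between these factors match the remaining parts by definition. In $V_2$, the prefix $y_0\langle v_1\rangle$ and the suffix $\langle v_{2q}\rangle y_{2q}$ match the tokens outside $X_2$. Thus $y$ matches $V_1$ and $V_2$. It matches $V_i$ for $i\ge3$ because all $v_r$ lie in $A_i$. $\square$

**Lemma 6.** *If $V_1,\dots,V_n$ have a common word, then $A_1\cap\dots\cap A_n$ contains a path from $s$ to $t$.*

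*Proof.* Since the word matches $V_3$, it has the form
$$y_0\,\langle z_1\rangle\,y_1\cdots\langle z_{2q}\rangle\,y_{2q}.$$
Here all brackets are displayed, the $z_r$ are words over $Q$, and $y_r$ avoids $e_1$ for odd $r$ and $e_2$ for even $r$. For each $i\ge3$, the pattern $V_i$ forces all letters of all $z_r$ into $A_i$. The pattern $V_2$ forces $z_1=s$ and $z_{2q}=t$, and everything between the first and last bracket pairs matches $X_2$.

For odd $r$, the factor $\langle z_r\rangle y_r\langle z_{r+1}\rangle$ contains no $e_1$. Every edge piece of $X_1$ starts with a mandatory $e_1$, so the factor maps into a single piece. Its four brackets use all four bracket tokens of that piece. Hence $z_r$ and $z_{r+1}$ are single nodes and $(z_r,z_{r+1})\in E_1$. For even $r$ with $2\le r<2q$, the same argument in $X_2$ gives $(z_r,z_{r+1})\in E_2$. So $z_1,\dots,z_{2q}$ is a walk from $s$ to $t$ inside every $A_i$. $\square$

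### 2.3 Selecting one pattern from each list

We are now given patterns $V_{i,p}$ for $1\le i\le n$ and $0\le p<N$ over an alphabet $\Gamma$. Let $\beta$ bound their lengths and $|\Gamma|$. By repeating an entry of each list we may assume that $N$ is odd. We read the second index of $V_{i,p}$ modulo $N$.

Take five new letters $\diamond,\star,\#,[\,,\,]$, and let $F=F(\Gamma,n\beta)$. For $0\le p<3N$ define the *real blocks*
$$B_{1,p}=\diamond^?\ M_{1,p}\ \#\ F\ [\ V_{1,p}\ ],$$
$$B_{i,p}=\diamond\ M_{i,p}\ \#^?\ F\ [^?\ V_{i,p}\ ]^?\ F\ \#^?\ [^?\ F\ ]^?\qquad(i\ge2).$$
The markers $M_{i,p}$ are as follows:

- $M_{1,p}=\star^?$ for even $p$, and it is empty for odd $p$;
- $M_{2,p}=\star$ for $p\in\{0,N\}$, and it is empty otherwise;
- $M_{i,p}=\star^?$ for $i\ge3$.

For $p<0$ and $p\ge3N$, let $B_{i,p}$ be the *dummy block* $\diamond^?\,\#^?\,F\,[^?\,F\,]^?$. Put
$$P_i=B_{i,-2N}\,B_{i,-2N+1}\cdots B_{i,5N-1}.$$
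Let $b=O(n\beta^2)$ be the largest length of a block. Set $K=2(n+1)b$ and $L=7Nnb$. The patterns have total length at most $L$, and $K$ does not grow with $N$.

**Lemma 7.** *If $V_{1,p_1},\dots,V_{n,p_n}$ have a common word for some $p_1,\dots,p_n$, then $P_1,\dots,P_n$ have a valid $(K,L)$-table.*

*Proof.* Let $y$ be the common word, and let $r^*=p_2\in\{0,\dots,N-1\}$. Choose shifts $o_i\in\{0,\dots,2N-1\}$ with $o_i\equiv p_i-r^*\pmod N$, such that $o_2=0$ and $o_1$ is even. This is possible because $N$ is odd.

We proceed in rounds $r=-2N,\dots,3N-1$. In round $r$, pattern $P_i$ with $i\ge2$ uses block $r+o_i$. Pattern $P_1$ uses block $r+o_1$ if $r<r^*$, block $r+o_1+1$ if $r>r^*$, and both of these blocks if $r=r^*$. In each pattern the used blocks are consecutive and include all real blocks. In rounds $0,\dots,N$ only real blocks are used.

Let $\star_r$ be $\star$ for $r\in\{0,N\}$ and empty otherwise. In these two rounds $P_1$ begins with the blocks $o_1$ and $N+o_1+1$, both of which are even. So in every round $\star_r$ matches the marker of the first block used by each pattern, where dummy blocks have an empty marker.

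For $r\neq r^*$, let $\mu_i$ be the word of mandatory tokens of the pattern $V_{i,p}$ in the block used by $P_i$. For a dummy block let $\mu_i$ be empty. The word
$$\diamond\ \star_r\ \#\ \mu_2\cdots\mu_n\ [\ \mu_1\ ]$$
matches every block used in this round. This is immediate for dummy blocks and for $P_1$. In a real block of $P_i$ with $i\ge2$, use the first $\#^?$. Map $\mu_2\cdots\mu_{i-1}$ to the first $F$, $\mu_i$ to $V_{i,p}$, and $\mu_{i+1}\cdots\mu_n$ to the second $F$. Map $[\mu_1]$ to the final $[^?F]^?$.

In round $r^*$, let $\mu$ be the word of mandatory tokens of $V_{1,p_1+1}$. The word
$$\diamond\ \star_{r^*}\ \#\ [\ y\ ]\ \#\ [\ \mu\ ]$$
matches the concatenation of the two blocks of $P_1$. It also matches the block of each other $P_i$, with $y$ mapped to $V_{i,p_i}$.

For each round, create a column of type (a) for every letter of its word. Insert a separate column of type (b), in the appropriate position, for every unused token in the blocks of that round. A round has at most $(n+1)b$ columns and an entry in every row. Concatenate the rounds.

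The remaining blocks are dummy blocks, whose tokens are all optional. Write those that precede the first round in shared columns at the front, aligned to the right. Write those that follow the last round in shared columns at the back, aligned to the left. These columns have type (b) and add only leading and trailing blanks. Thus at most $2(n+1)b=K$ blanks separate consecutive entries of a row. No column is entirely blank, so there are at most $L$ columns. $\square$

**Lemma 8.** *If $P_1,\dots,P_n$ have a common word, then so do $V_{1,p_1},\dots,V_{n,p_n}$ for some $p_1,\dots,p_n$.*

*Proof.* Fix a map of the common word into each pattern. Because of $P_2$, the word has exactly two stars. Let $w$ be the factor between them. Again by $P_2$, it has the form
$$w=w_1\diamond w_2\diamond\cdots w_N\,\diamond,$$
where no $w_r$ contains $\diamond$. Stars occur only in real blocks, so $w$ maps into the real blocks of every pattern.

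In $P_1$ the stars map to even blocks $p<p'$. Between them lie exactly $p'-p$ tokens $\diamond^?$, so $p'-p\ge N$. As $p'-p$ is even and $N$ is odd, we have $p'-p\ge N+1$. Between the same stars lie $p'-p$ mandatory tokens $\#$. Hence some $w_r$ contains two letters $\#$, and $w$ has a factor $\#z\#$ in which $z$ contains neither $\#$ nor $\diamond$.

In $P_1$ these two letters $\#$ map to consecutive real blocks. Therefore $z$ has a factor $[y]$ where $y$ matches some $V_{1,p_1}$.

Now let $i\ge2$. Every real block of $P_i$ starts with a mandatory $\diamond$, so $\#z\#$ maps into a single real block $B_{i,p_i}$. That block has only two tokens with letter $\#$. Thus $z$ matches $F\,[^?\,V_{i,p_i}\,]^?\,F$. The brackets of $[y]$ must use the only two square brackets of this pattern, so $y$ matches $V_{i,p_i}$. $\square$

### 2.4 Hardness of approximation

Composing the three constructions gives the main theorem.

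**Theorem 9.** *From an instance of list reachability with $n\ge3$ lists, we can compute in $N(nq)^{O(1)}$ time a set $G$ of $n$ curves in 1D, each with $N(nq)^{O(1)}$ vertices in $\{0,\dots,6\}$. The set $G$ is narrow for a YES-instance and wide for a NO-instance.*

*Proof.* Let $V_{i,p}$ be the pattern $V_i$ of Section 2.2 for the $p$-th set of list $i$. By Lemmas 5 and 6, the answer is YES exactly if some $V_{1,p_1},\dots,V_{n,p_n}$ have a common word. Section 2.3 gives patterns $P_i$ over $O(q)$ letters, with $K=(nq)^{O(1)}$ and $L=N(nq)^{O(1)}$. Section 2.1 turns them into curves with $O(qK^4L)$ vertices. A YES-instance gives a narrow set by Lemmas 7 and 1. A NO-instance gives a wide set by Lemmas 8 and 4. $\square$

To check a proposed center we use a result of Blank and Driemel [4]: the continuous Fréchet distance of two curves in 1D with $M$ and $m\le M$ vertices can be computed in $O(M\log M+m^2\log^2M)$ time.

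**Theorem 10.** *Fix $n\ge3$, $1\le\alpha<2$ and $0<\varepsilon\le1$. Suppose that an $O(m^{n-\varepsilon})$-time algorithm, given $n$ curves with vertices in $\{0,\dots,6\}$, returns*

- *an $\alpha$-approximation of one of $r_F(G)$, $r_{dF}(G)$, $\mathrm d_F(G)$, $\mathrm d_{dF}(G)$; or*
- *an $\alpha$-approximate center for the discrete or the continuous Fréchet distance.*

*Then list reachability with $n$ lists can be solved in $N^{n-\varepsilon}q^{O(1)}$ time. In particular, the $n$-OV hypothesis fails, and satisfiability of nondeterministic branching programs with $q$ nodes and $\nu$ variables can be decided in $2^{(1-\varepsilon/n)\nu}q^{O(1)}$ time.*

*Proof.* After removing repeated sets and padding the lists to equal length, we have $N\le2^q$. Apply Theorem 9 and run the algorithm. By (1), an $\alpha$-approximation of any of the four values separates narrow sets from wide sets.

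If the algorithm returns a center $c$, accept exactly if $\mathrm d_F(c,g_i)<1$ for all $i$. For a narrow set these distances are at most $\alpha/2<1$, since $\mathrm d_F\le\mathrm d_{dF}$. For a wide set no curve passes the test. The center has $O(m^{n-\varepsilon})$ vertices and $n-\varepsilon\ge2$, so the test takes $O(m^{n-\varepsilon}\log^2m)$ time by [4].

Finally, $m=Nq^{O(1)}$ and $\log m=O(q)$. The two special cases follow from Section 1.1. $\square$

Weighted formula satisfiability asks whether a Boolean formula has a satisfying assignment with exactly $n$ true variables. With parameter $n$, it defines the class W[SAT], which contains $\mathrm W[1],\mathrm W[2],\dots$ [10].

**Theorem 11.** *If $n$ is part of the input, then separating narrow from wide sets of curves in 1D is NP-hard, and W[SAT]-hard with parameter $n$. The same holds for approximating the MEB problem within a factor below 2, under either Fréchet distance.*

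*Proof.* The reduction of Theorem 9 is polynomial in $n$, $N$ and $q$. Formula satisfiability is list reachability with $n=\nu$ and $N=2$, which gives NP-hardness.

For weighted satisfiability we may assume that $n\ge3$ and that only variables are negated. Introduce selectors $z_1,\dots,z_n$ that range over the variables. Replace a literal $x$ by $\bigvee_i(z_i=x)$ and a literal $\neg x$ by $\bigwedge_i(z_i\ne x)$. Add the conjuncts $(z_i\ne x)\vee(z_j\ne x)$ for all $x$ and $i<j$. Take the series-parallel graph of the resulting formula. List $i$ contains, for each value of $z_i$, the set of nodes that this value does not falsify. This is an equivalent instance of polynomial size with $n$ lists.

The statement about approximation follows as in Theorem 10. $\square$

### 2.5 The continuous radius of the earlier construction

The reduction in [15] produces instances whose discrete radius is at most 1 exactly when some given binary strings have a common supersequence with $i$ letters $A$ and $j$ letters $B$. Lemma 7 of [15] asserts that a continuous radius below 2 already implies a discrete radius of at most 1. The following example shows why we could not use this lemma.

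**Example 1.** For $i,j\ge1$, every curve of that reduction lies in $[-3,3]$, starts and ends at $\pm1$, and crosses 0 on its first and last edges. Let $c$ have the vertices $0,(-\frac32,\frac32)^M,0$, with $M$ large.

An input curve moves to 0 while $c$ rests at its first vertex. It rests at 0 whenever $c$ moves. It makes each excursion from 0 while $c$ rests at a vertex of the same sign. It moves from 0 to its endpoint once $c$ has finished. All distances are at most $3/2$. Hence $r_F\le3/2$ also for NO-instances, such as the strings $AB$ and $BA$ with $i=j=1$.

The discrete result of [15] is not affected. Theorem 11 establishes the continuous statement.

## 3 Hardness of the average curve problem

We make one change to the proof of Theorem 9. Take new letters $a_1,\dots,a_n$, and prefix every $V_{i,p}$ with
$$a_1^?\cdots a_{i-1}^?\ a_i\ a_{i+1}^?\cdots a_n^?.$$
This does not change which tuples have a common word, since we can prepend $a_1\cdots a_n$ or delete the new letters. So Theorem 9 still holds. Moreover, $a_i$ now occurs as a mandatory token in $P_i$ and in no other $P_j$.

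**Lemma 12.** *The resulting curves satisfy $\mathrm d_F(g_i,g_j)\ge1$ for $i\ne j$.*

*Proof.* Suppose the pair has a traversal of width less than 1. Apply Lemma 2 to these two curves and a mandatory token $a_i$ of $P_i$. A point at height 6 is matched to a point on a token of $P_j$ with letter $a_i$. That token is optional and has height at most 5, a contradiction. $\square$

**Theorem 13.** *Fix $n\ge3$, $1\le\alpha<1+1/n$ and $0<\varepsilon\le1$. The conclusions of Theorem 10 also follow from an $O(m^{n-\varepsilon})$-time $\alpha$-approximation of the average curve problem in 1D, under either Fréchet distance.*

*Proof.* A narrow set has a center of total discrete distance at most $n/2$. Let the set be wide, let $c$ be any curve, and put $\rho_i=\mathrm d_F(c,g_i)$. By (1), some $\rho_i$ is at least 1. By Lemma 12 and the triangle inequality, any two of the other $n-1\ge2$ values sum to at least 1. Together these values therefore contribute at least $(n-1)/2$, and the total is at least $(n+1)/2$.

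An $\alpha$-approximation separates the two cases. A returned curve is evaluated with [4], as before. $\square$

## 4 Algorithms for the MEB and $k$-center problems

We now check that the exponent in Theorem 10 is attained. The algorithms search the product of the curves, as in [11, 12]. We work on a real RAM with rounding, and $n$ and $d$ are constants. The *radius* of a tuple of points is the radius of its smallest enclosing ball.

For the discrete distance, $r_{dF}(G)$ is the minimum, over all alignments, of the largest radius of a tuple. In one direction, the centers of the balls form a center curve. In the other, alignments with a common center merge into one alignment once vertices of the center are repeated, as in [15, Lemma 9]. A bottleneck path in the acyclic graph of vertex tuples thus gives an optimal center in $O(m^n)$ time.

**Algorithm for the continuous distance.** Let $0<\eta\le1$ and $r=r_F(G)$. Compute $\Delta=\max_i\mathrm d_F(g_1,g_i)$, which lies in $[r,2r]$. If $\Delta=0$, return $g_1$. Otherwise set $\delta=\eta\Delta/2\le\eta r$.

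The *samples* of an edge are its endpoints and its points at distance $\delta,2\delta,\dots$ from its first endpoint. A *state* consists of one sample on each curve, includes at least one vertex, and has radius at most $2\Delta$. Draw an arc from one state to another if each curve stays or moves forward within a single edge. Find a path from the first vertices to the last vertices that minimises the largest radius. Return the curve through the centers of its balls.

**Theorem 14.** *For fixed $n\ge2$ and $d$, an optimal center for the discrete Fréchet distance can be found in $O(m^n)$ time. A $(1+\eta)$-approximate center for the continuous Fréchet distance can be found in $O(\eta^{2-2n}m^n+m^2\log m)$ time.*

*Proof.* Only the continuous case remains.

*Running time:* We compute $\Delta$ with [3]. All samples of a state lie within $4\Delta$ of a vertex in that state, and each edge has $O(1/\eta)$ such samples. So there are $O(\eta^{1-n}m^n)$ states, which can be enumerated directly. For the same reason each has $O(\eta^{1-n})$ outgoing arcs. The graph is acyclic, so a bottleneck path takes linear time.

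*Approximation factor:* Interpolate linearly along each arc. By convexity of the norm, the distance from the returned curve to every $g_i$ is at most the largest radius on the path.

For any $\rho$ with $r<\rho\le3\Delta/2$, there is a traversal whose tuples all have radius at most $\rho$. Record its tuples at the times when some curve is at a vertex, and round each position back to the last sample at or before it. Rounding preserves order, fixes vertices, keeps each point on its edge, and moves it by at most $\delta$. Between two recorded times each curve stays on one edge. After removing repetitions, we therefore have a path of states with radii at most $\rho+\delta\le2\Delta$. Letting $\rho$ tend to $r$ gives the bound $r+\delta\le(1+\eta)r$. $\square$

**Theorem 15.** *Fix $k\ge1$, $n\ge k+2$, $d\ge1$ and $1<\alpha<2$. Under either Fréchet distance, the $k$-center problem for $n$ curves in $\mathbb R^d$ has an $\alpha$-approximation in $O(m^{n-k+1})$ time. An $O(m^{n-k+1-\varepsilon})$-time $\alpha$-approximation with $0<\varepsilon\le 1$ implies the conclusions of Theorem 10 for $n-k+1$ lists.*

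*Proof.* Try all partitions of the curves into $k$ non-empty clusters. There are constantly many, and each cluster has at most $n-k+1$ curves. Theorem 14 gives the upper bound.

For the lower bound, take the set $G$ of Theorem 9 with $n-k+1$ curves, and add $k-1$ single-vertex curves at $100,200,\dots,100(k-1)$. If $G$ is narrow, the optimal cost is at most $1/2$. In a solution of cost less than 1, each added curve needs a center that serves no other curve. One center must then serve all of $G$, so $G$ is not wide. We finish as in Theorem 10. $\square$

## 5 Conclusions

For a fixed number $n\ge3$ of curves, the cost of approximating the Fréchet radius changes abruptly at factor 2. Factor 2 takes near-quadratic time. Every fixed factor strictly between 1 and 2 has optimal exponent $n$, unless both $n$-OV and branching program satisfiability can be solved polynomially faster than by exhaustive search. This is already so for time series with seven values.

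The centers in our reduction are about as long as the input curves. It would be useful to know the optimal dependence on a bound $\ell\ll m$ on the complexity of the center. Our curves also revisit the same interval many times, so the reduction does not limit algorithms for realistic inputs such as $c$-packed curves.
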